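# Optimal Finite-Memory Relay Precoders in Gaussian Amplify-and-Forward Relay Channels With a Strong Relay–Destination Link

Claude

*Autonomous unpublished manuscript*

*Abstract*—A strictly causal full-duplex amplify-and-forward (AF) relay has memory $w$ if each of its transmissions is a linear, possibly time-varying, combination of its last $w$ observations. Subdiagonal precoders are the case $w=1$. We determine what each additional symbol of memory is worth when the relay power is unconstrained. Let $P$ be the source power and $a$ the source–relay gain. The best precoder of memory $w$ falls short of capacity by $\Delta/w+O(w^{-2})$, where $\Delta(a,P)>0$ is explicit. Its rate is obtained exactly, in closed form, for all sufficiently large $w$ if $a^2(1+a^2)P\ne1$, and for every $w$ if $a\ge1$ and $a^2P\ge9/2$. Its high-power rate offset is obtained for every $a$ and $w$. The closed-form rates are approached by an unstable first-order recursion that is restarted periodically. Time variation is essential: the gap of the best time-invariant filter with $w$ taps is asymptotic to $(\Delta/\pi)\sqrt{2\log w/w}$. When the relay–destination signal-to-noise ratio $S$ is finite, the gap is asymptotic to $\Delta\max\{1/w,\log\log S/\log S\}$ as $w$ and $S$ grow. In particular, contrary to a published theorem, subdiagonal precoders are not rate-optimal in general.

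*Index Terms*—Full-duplex AF relaying, banded matrices, eigenvalue interlacing, periodic precoders, logarithmic capacity.

## I. INTRODUCTION

A relay can assist a source by decoding its message, by compressing what it observes, or by forwarding a linear function of its observations [1], [2]. The last option, amplify-and-forward (AF), needs no codebook at the relay, and its complexity is governed by the number of past observations that each transmission combines. In the strictly causal full-duplex Gaussian channel, the maximum AF rate is the limit of a sequence of nonconvex problems in an input covariance and a strictly lower triangular precoder [2].

Several restricted forms of this problem have been studied. A one-tap relay was shown in [3] to operate within a constant gap of capacity. Time-invariant filters with finitely many taps were designed numerically in [4], and possibly noncausal time-invariant filters were optimized in [5]. Rank-1 input covariances were used in [6] to improve the achievable energy per bit. If the relay may use its current observation, a single tap attains the cut-set bound once the relay power is large enough [7].

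The closest work is that of Gohary and Yanikomeroglu [8]. They derived the optimal covariance for a given precoder, and asserted that subdiagonal precoders lose nothing [8, Th. 1]. They also found that a periodic, interlacing precoder is preferable to a Toeplitz one at low power, and that the relay should fall silent at high source power. These statements suggest a quantitative question. What is the best rate of a precoder with $w$ nonzero subdiagonals, and how much of that rate is due to time variation? We are not aware of an earlier answer.

We answer this question when the relay–destination link is strong. The capacity is then known, so the entire loss is the price of linear processing with delay and finite memory. With unconstrained relay power, time-varying precoders lose $\Theta(1/w)$ and time-invariant ones lose $\Theta(\sqrt{\log w/w})$. We find both leading constants and, under the conditions of Theorem 2, the exact time-varying rate. We then determine the relay power needed to realize these gains. The upper bounds hold for every block length and input covariance, and those that depend only on $w$ hold for every relay power.

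Some of the ingredients have precedents. Our precoder repeatedly amplifies a residual, as does the Schalkwijk–Kailath feedback scheme [9]. Blockwise restarts of an expansive recursion appear in distributed noise shaping [10]. That periodic systems can escape limitations of time-invariant ones is known in robust control [11]. Our time-invariant filter is built from the Dolph–Chebyshev window [12].

Section II states the design problem, and Section III eliminates the input covariance. Section IV contains the results. Examples and conclusions are given in Sections V and VI, and the longer proofs are in the appendixes.

*Notation:* Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector. The space of vectors supported on an index set $\mathcal I$ is $\mathbb R^{\mathcal I}$. Eigenvalues and singular values are listed in nonincreasing order. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ terms depend only on $a$ and $P$.

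## II. SYSTEM MODEL AND DESIGN PROBLEM

Over a block of $k$ channel uses, the relay and the destination observe
$$Y_1=aX+Z_1,\qquad Y=X+DY_1+Z.$$
Here $a>0$, and $Z_1$ and $Z$ are independent standard Gaussian vectors. The relay–destination gain $b$ has been absorbed in the precoder $D$. Accordingly, $S$ denotes $b^2$ times the relay power budget per symbol. The source budget per symbol is $P>0$.

We say that $D$ has *memory $w$* if $D_{ij}=0$ unless $1\le i-j\le w$. Gaussian inputs are optimal [2], [8], so the maximum rate with memory $w$ is
$$R_w(P,S)=\sup\ \frac1{2k}\log\det(I+\Sigma G),\qquad G=(I+aD)^T(I+DD^T)^{-1}(I+aD).\tag{1}$$
The supremum is over $k$, over $D$ of memory $w$, and over $\Sigma\succeq0$, subject to
$$\operatorname{Tr}\Sigma\le kP,\qquad \operatorname{Tr}\big(D(a^2\Sigma+I)D^T\big)\le kS.$$
The unrestricted problem of [2] and [8] is the case $w=\infty$. We write $R_w(P)=\sup_SR_w(P,S)$ for the rate with unconstrained relay power.

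Throughout,
$$A=1+a^2,\qquad C=\tfrac12\log(1+AP).$$
The cut-set bound shows that no scheme exceeds $C$. Compress-and-forward achieves $\frac12\log\big(1+P+\frac{a^2PS}{1+AP+S}\big)=C-O(1/S)$ [1], [2]. Hence the capacity is $C-O(1/S)$.

## III. ELIMINATING THE TRANSMIT COVARIANCE

For a given $D$, let
$$E=aI-D,\qquad q(v)=|v|^2+|Dv|^2,\qquad c_i=q(e_i)^{-1/2},\qquad \Gamma=\sum_{i=1}^kc_i^2.$$
Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\Lambda=E(I+D^TD)^{-1}E^T$. These are also the eigenvalues of the form $|Ev|^2$ relative to the form $q$. We call them *losses*.

The *Ritz values* of a subspace $\mathcal V$ are the eigenvalues of the same pair of forms restricted to $\mathcal V$. Their sum $t(\mathcal V)$ is additive over $q$-orthogonal subspaces. By Cauchy interlacing [13], the $j$th Ritz value is at most $\lambda_j$. Hence, for any nondecreasing $h$ with $h(0)=0$,
$$\sum_jh(\lambda_j)\ \ge\ \sum_{\text{Ritz values }\lambda'\text{ of }\mathcal V}h(\lambda').\tag{2}$$

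*Lemma 1:* Let $\chi(r)=r^2/(1+(a+r)^2)$, which increases from $0$ to $1$ on $[0,\infty)$.

1) $G=AI-\Lambda$, and $|Ev|^2+|(I+aD)v|^2=Aq(v)$. In particular, the eigenvalues of $G$ are $g_j=A-\lambda_j\in[0,A]$.
2) $|Ev|^2/q(v)\ge\chi(|Ev|/|v|)$ for $v\ne0$. Hence $\lambda_j\ge\chi(s_j)$, where $s_j$ is the $j$th singular value of $E$.
3) $t(\mathcal V)\ge a^2\sum_{i:\,e_i\in\mathcal V}c_i^2$. In particular, $\operatorname{Tr}\Lambda\ge a^2\Gamma$.

*Proof:* See Appendix A. ■

For $0<\mu<A$, define
$$\varphi_\mu(g)=\max_{p\ge0}\tfrac12\{\log(1+pg)-\mu p\},\qquad \ell_\mu(\lambda)=\varphi_\mu(A)-\varphi_\mu(A-\lambda).$$
Thus $\varphi_\mu(g)=\frac12(\log\frac g\mu-1+\frac\mu g)$ for $g\ge\mu$, and $\varphi_\mu(g)=0$ otherwise. Its derivative, $(g-\mu)^+/(2g^2)$, is Lipschitz with constant $1/(2\mu^2)$. Applying Hadamard's inequality in the eigenbasis of $G$ gives the water-filling bound
$$\frac1{2k}\log\det(I+\Sigma G)\le\frac{\mu P}2+\varphi_\mu(A)-\frac1k\sum_j\ell_\mu(\lambda_j).\tag{3}$$
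For $\mu_0=A/(1+AP)$, the first two terms on the right sum to $C$. The constant that governs our results is
$$\Delta=\ell_{\mu_0}(1)=\begin{cases}\frac12\log(1+a^{-2})-\dfrac1{2a^2(1+AP)},&a^2AP\ge1,\\[2mm] C-\dfrac{AP}{2(1+AP)},&a^2AP<1.\end{cases}\tag{4}$$
It is the cost of a dimension in which the destination obtains only the relay's observation, so that the gain is $a^2$ instead of $A$.

Two elementary facts will be used repeatedly. First, let $d=(A-\mu_0)/2$. If $\mu\le\mu_0$, then $\ell_\mu'\ge d/(2A^2)$ on $[0,d]$. Therefore,
$$\ell_\mu(\lambda)\ge\epsilon_0\lambda\quad\text{on }[0,A],\qquad \epsilon_0=d^2/(2A^3).\tag{5}$$
Second, let $p^*=(1/\mu_0-1/a^2)^+$ and $p_\delta=P+(P-p^*)\delta/(1-\delta)$. Then $(1-\delta)p_\delta+\delta p^*=P$, and Taylor expansion gives
$$\tfrac{1-\delta}2\log(1+Ap_\delta)+\tfrac\delta2\log(1+a^2p^*)=C-\Delta\delta+O(\delta^2).\tag{6}$$

## IV. OPTIMIZING THE RELAY PRECODER

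### A. A Periodically Restarted Precoder

Fix a period $n$ and a gain $L\ge1$. Let $V=DY_1$ be generated by $V(1)=0$ and
$$V(t+1)=\begin{cases}L\,Y_1(t),&n\mid t,\\ L\big(aY_1(t)-V(t)\big),&\text{otherwise}.\end{cases}\tag{7}$$
This precoder has memory $n$. In the second case of (7), the relay sends an amplified copy of the correction that the previous slot needed. Indeed, with $U=X+Z$, the destination can compute
$$\begin{aligned}Y(t+1)/L&=aX(t)+Z_1(t)+U(t+1)/L,&&n\mid t,\\ Y(t)+Y(t+1)/L&=AX(t)+Z(t)+aZ_1(t)+U(t+1)/L,&&n\nmid t.\end{aligned}\tag{8}$$
For large $L$, one slot per period has gain $a^2$, and the others have the maximal-ratio gain $A$.

Let $W_n$ be the water-filling rate per channel of these $n$ parallel channels at average power $P$, and define
$$F_w=\frac12\log\Big(1+AP+\frac1{wa^2}\Big)-\frac1{2w}\log\Big(1+\frac1{a^2}\Big),$$
$$\tilde F_w=\frac{w}{2(w+1)}\log\Big(1+\frac{w+1}wAP\Big).$$

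*Proposition 1:* If $S\ge nA(1+2a^2P)L^{2n}$, then
$$R_n(P,S)\ge W_n-\frac{1+2P}{2L^2}.$$
Here $W_n\ge C-\Delta/n-O(n^{-2})$, and $W_n=F_n$ if $a^2AP\ge1$. Furthermore, $R_w(P)\ge\tilde F_w$.

*Proof:* See Appendix B. ■

### B. The Cost of Finite Memory

Columns of $D$ that are $w$ apart have disjoint supports. Interlacing turns this observation into a converse.

*Lemma 2:* Let $D$ have memory $w$. Let $h$ be nondecreasing with $h(0)=0$, and suppose that, for some $\alpha,M\ge0$,
$$h(\lambda)\ge h(1)+\alpha(\lambda-1)-M(\lambda-1)^2\quad\text{on }[0,A].$$
Then
$$w\sum_jh(\lambda_j)\ge kh(1)+\big(\alpha(a^2-1)-M(1+a^4)\big)\Gamma.$$

*Proof:* Fix a residue class modulo $w$. Since $De_s$ is supported on $(s,s+w]$, the vectors $c_se_s$ with $s$ in this class are $q$-orthonormal. We call their span a *comb*. In this basis, the matrix $J$ of the form $|Ev|^2$ is tridiagonal, with
$$J_{ss}=1+(a^2-1)c_s^2,\qquad |J_{s,s+w}|=a\,c_sc_{s+w}|D_{s+w,s}|\le a\,c_{s+w}.\tag{9}$$
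Since $c_s\le1$, it follows that
$$\operatorname{Tr}(J-I)=(a^2-1)\sum c_s^2,\qquad \operatorname{Tr}(J-I)^2\le(1+a^4)\sum c_s^2,$$
where the sums run over the class. Apply (2) to the comb, use the quadratic lower bound on $h$, and add over the $w$ classes. ■

*Theorem 1:* For all $a,P>0$,
$$R_w(P)=C-\frac\Delta w+O(w^{-2}).$$

*Proof:* The lower bound follows from Proposition 1 as $L\to\infty$. For the upper bound, let $\mathcal L=\sum_j\ell_{\mu_0}(\lambda_j)$. Lemma 2 gives $w\mathcal L\ge k\Delta-\beta\Gamma$ for some $\beta=\beta(a,P)\ge0$. Lemma 1 and (5) give $\Gamma\le\mathcal L/(a^2\epsilon_0)$. Hence
$$\frac{\mathcal L}k\ge\frac{\Delta}{w+\beta/(a^2\epsilon_0)},$$
and (3) completes the proof. ■

### C. Exact Optimality of Periodic Precoders

The error term in Lemma 2 is proportional to $\Gamma$, which measures the columns of $D$ that are not very large. The next lemma shows that, for large $w$, such columns cost more than they can save.

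*Lemma 3:* There is a constant $c>0$, depending only on $a$, such that every $D$ of memory $w\ge64$ satisfies
$$w\operatorname{Tr}\Lambda\ge k+(c\sqrt w-1)\Gamma.$$

*Proof:* See Appendix C. ■

*Theorem 2:*

1) If $a^2AP>1$, then $R_w(P)=F_w$ for all $w\ge w_0(a,P)$. If $a\ge1$ and $a^2P\ge9/2$, this equality holds for every $w\ge1$.
2) If $a^2AP<1$, then $R_w(P)=\tilde F_w$ for all $w\ge w_0(a,P)$. If $a\ge1$ and $a^2AP\le1/2$, this equality holds for every $w\ge1$.

*Proof:* See Appendix D. ■

*Remark 1:* The rate $\tilde F_w$ is approached with block length $w+1$ and a source that is silent in the last slot. For $w=1$, the precoder is the interlacing one of [8]. The rate $F_w$ is approached with period $w$ and a source that is never silent.

*Remark 2:* Theorem 1 gives $R_w(P)<C$ for every finite $w$, whereas Proposition 1 gives $R_\infty(P,S)\to C$ as $S\to\infty$. Hence no fixed memory is optimal for all $S$, and [8, Th. 1] does not hold in general. Its proof uses the invariance of the problem under $D\mapsto ODO^T$, with $O$ orthogonal, both to make $D$ triangular and to make its right singular vectors the coordinate vectors. A single $O$ cannot in general do both. An explicit counterexample is given in Section V.

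### D. When Should the Relay Be Silent at High Source Power?

It is argued in [8] that silence becomes optimal as $P\to\infty$ with the block length and the relay budget fixed. When both are free, the answer depends on the memory through a sharp threshold.

*Theorem 3:* For every $a>0$ and $w\ge1$,
$$\lim_{P\to\infty}\Big(R_w(P)-\tfrac12\log(1+P)\Big)=\frac1{2w}\log\max\big\{1,\ a^2(1+a^2)^{w-1}\big\}.$$

*Proof:* See Appendix E. ■

Thus, if $a^2(1+a^2)^{w-1}\le1$, no amount of relay power yields a nonvanishing gain at high source power.

### E. Time-Invariant Precoders

A strictly causal time-invariant relay with $w$ taps is described by a real polynomial $f$ of degree at most $w$ with $f(0)=0$. Let $m$ be normalized arc length on the unit circle. With unconstrained relay power, the best rate of such a relay is [4]
$$R^{\rm TI}_w(P)=\sup_{f,\,p}\int\frac12\log\Big(1+p\,\frac{|1+af|^2}{1+|f|^2}\Big)dm,$$
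where $p\ge0$ is an input spectrum with $\int p\,dm\le P$. The filter runs indefinitely. Restarting it in every block would make the relay time-varying.

*Theorem 4:* For all $a,P>0$, as $w\to\infty$,
$$C-R^{\rm TI}_w(P)=(1+o(1))\,\frac\Delta\pi\sqrt{\frac{2\log w}{w}}.$$

*Proof:* See Appendix F. ■

*Remark 3:* As $\varepsilon\to0$, coming within $\varepsilon$ of capacity requires memory asymptotic to $\Delta/\varepsilon$ with time variation. Without it, the required memory is asymptotic to $(2\Delta/\pi\varepsilon)^2\log(1/\varepsilon)$. Both types of relay sacrifice a fraction of the dimensions. The periodic relay can sacrifice one slot in $w$, whereas a filter must sacrifice a much wider band of frequencies.

### F. Finite Relay Power

The power used by (7) grows exponentially with its period. The next result shows that this growth cannot be avoided by any linear relay.

*Theorem 5:* Fix $a,P>0$. As $\min\{w,S\}\to\infty$, with $w=\infty$ permitted,
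$$C-R_w(P,S)=(1+o(1))\,\Delta\max\Big\{\frac1w,\ \frac{\log\log S}{\log S}\Big\}.$$

*Proof:* See Appendix G. ■

*Remark 4:* The capacity is $C-O(1/S)$, so the same expression describes the gap to capacity. For $w=\infty$, it gives the large-$S$ behavior of the unrestricted problem of [2] and [8]. To first order, memory beyond $\log S/\log\log S$ does not reduce the gap.

## V. NUMERICAL EXAMPLES

*Example 1:* Let $a=1$ and $P=9/2$. By Theorem 2, $R_1(P)=\frac12\log5.5$. Thus no subdiagonal precoder, of any block length or power, improves on silence. Now take
$$D=\begin{bmatrix}0&0&0\\5&0&0\\-25&5&0\end{bmatrix},\qquad\Sigma=\operatorname{diag}(27/4,\,27/4,\,0).$$
This pair is feasible for $S=1750$. The two statistics in the second line of (8) have signal-to-interference-plus-noise ratios $27/2.31$ and $27/2.04$. The rate therefore exceeds $\frac16\log180$, and $180>5.5^3=166.375$. □

*Example 2:* For $a=1$ and $P=5$, Theorem 2 gives the following rates, in bits per channel use. The capacity with unconstrained relay power is $1.730$. □

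| $w$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $R_w(P)$ | 1.292 | 1.512 | 1.621 | 1.675 | 1.703 |

*Example 3:* By Theorem 3, the least memory that yields a positive high-power gain is $2$ for $a^2=1$, $3$ for $a^2=1/2$, and $26$ for $a^2=1/10$. □

## VI. CONCLUSION

With a strong relay–destination link, a single constant $\Delta$ determines how the AF rate depends on memory, on time invariance, and on relay power. Under the conditions of Theorem 2, a periodically restarted recursion attains the optimal rate in the limit of large gain. We have not determined the exact rate for finite $S$, nor for the values of $a$, $P$ and $w$ that Theorem 2 leaves out, and we have not attempted to minimize $w_0$.

## APPENDIX A
## PROOF OF LEMMA 1

The columns of $\begin{bmatrix}I\\D^T\end{bmatrix}$ and of $\begin{bmatrix}-D\\I\end{bmatrix}$ span complementary orthogonal subspaces of $\mathbb R^{2k}$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto them, and let $B=[I\ \ aI]$. Then $B\Pi_1B^T=G$, $B\Pi_2B^T=\Lambda$, and $BB^T=AI$. This proves the first identity in part 1. The second follows by expanding the squares.

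Part 2 follows from $|Dv|\le a|v|+|Ev|$ and the Courant–Fischer theorem.

For part 3, let $\{v_l\}$ be a $q$-orthonormal basis of $\mathcal V$. If $e_i\in\mathcal V$, then
$$\sum_l(Ev_l)_i^2=\max_{0\ne v\in\mathcal V}\frac{(Ev)_i^2}{q(v)}\ge a^2c_i^2.$$
Summing over $i$ proves the claim.

## APPENDIX B
## PROOF OF PROPOSITION 1

Use independent Gaussian inputs with the water-filling powers $p_t$, all of which are at most $2P$. Each row of $D$ has at most $n$ nonzero entries, and each has square at most $AL^{2n}$. Hence the relay power constraint holds.

Since the inputs are independent, $I(X;Y)$ is at least the sum, over $t<k$, of the mutual information between $X(t)$ and the corresponding statistic in (8). The term $U(t+1)/L$ is independent of the other terms in that statistic, and its variance is at most $(1+2P)/L^2$. The remaining noise has variance at least $1$. Thus each slot loses at most $(1+2P)/(2L^2)$ relative to its ideal rate. Letting $k\to\infty$ through multiples of $n$ gives the first claim.

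The lower bound on $W_n$ is (6) with $\delta=1/n$. If $a^2AP\ge1$, all $n$ channels are active, and the water level is
$$\frac1{\mu_n}=\frac1{\mu_0}+\frac1{na^2A}.\tag{10}$$
This gives $W_n=F_n$.

Finally, take $k=n=w+1$ in (7). The resulting precoder has memory $w$. Allocating power $(w+1)P/w$ to each of the first $w$ slots and letting $L\to\infty$ gives $\tilde F_w$.

## APPENDIX C
## PROOF OF LEMMA 3

In this appendix, $\lesssim$ denotes inequality up to a factor that depends only on $a$.

For $1\le s\le k-w$, call $[s,s+w]$ a *window*. Let $\mathcal W_s$ be the $q$-orthogonal complement of $\{e_s,e_{s+w}\}$ in $\mathbb R^{[s,s+w]}$, and put $x_s=t(\mathcal W_s)$.

The space $D\mathcal W_s$ is supported on $(s,s+2w]$. Hence the spaces $\mathcal W_s$, with $s$ in one residue class modulo $2w$, are $q$-orthogonal to one another and to the comb containing these $s$. Adding traces, using (9), and averaging over the $2w$ classes gives
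$$w\operatorname{Tr}\Lambda\ge k-\Gamma+\tfrac12\sum_sx_s.\tag{11}$$
It remains to bound $\Gamma$ in terms of the $x_s$.

### 1) Two Local Estimates

We claim the following for every window.

(a) At most five of its indices have $c_i>\kappa x_s$, where $\kappa$ depends only on $a$.

(b) If $s<i<s+w$, then $c_i^2\lesssim x_s+c_s+c_{s+w}$.

Since $c_i\le1$, both claims are trivial if $x_s>\chi(1)$. Assume therefore that $x_s\le\chi(1)$. Every $v\in\mathcal W_s$ satisfies $|Ev|^2\le x_sq(v)$. By Lemma 1, $|Ev|\le|v|$, and consequently
$$|Ev|^2\lesssim x_s|v|^2,\qquad v\in\mathcal W_s.\tag{12}$$

To prove (a), let $\mathcal I$ be any six indices in the window, and let $\sigma_1\ge\dots\ge\sigma_6$ be the singular values of $E$ restricted to $\mathbb R^{\mathcal I}$. The principal submatrix of $E$ on $\mathcal I$ is triangular with diagonal entries $a$. The Cauchy–Binet formula thus gives
$$\sigma_1^2\sigma_3^4\ge\prod_j\sigma_j\ge a^6.$$
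The space $\mathbb R^{\mathcal I}\cap\mathcal W_s$ has dimension at least four, so (12) gives $\sigma_3^2\lesssim x_s$. Hence
$$x_s^{-2}\lesssim\sigma_1^2\le\sum_{i\in\mathcal I}|Ee_i|^2\le A\sum_{i\in\mathcal I}c_i^{-2}.$$
Some $i\in\mathcal I$ therefore has $c_i\lesssim x_s$, which proves (a).

To prove (b), put $s'=s+w$ and $\gamma=c_s+c_{s'}$. The $q$-orthogonal projection of $c_ie_i$ onto $\mathcal W_s$ is
$$v=c_ie_i-\tau c_se_s-\tau'c_{s'}e_{s'},\qquad|\tau|,|\tau'|\le1.$$
Let $y=Ev$ and $u=c_sDe_s$, so that $|u|\le1$ and $u_s=0$. By (12), $|y|\lesssim\sqrt{x_s}\,(c_i+\gamma)$. Strict causality gives
$$y_i=ac_i+\tau u_i.$$
Since $v$ is $q$-orthogonal to $e_s$ and $Dv=av-y$, we also have
$$ac_iu_i=\tau c_s^2+a\tau'c_{s'}u_{s'}+u^Ty.$$
Combining these identities,
$$a^2c_i^2=ac_iy_i-\tau\,ac_iu_i\le(1+a)|y|+ac_{s'}\lesssim\sqrt{x_s}\,c_i+\gamma.$$
This implies $c_i^2\lesssim x_s+\gamma$, which is (b).

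### 2) Averaging Over Windows

Consider a segment $(t,t+w]$, where $w\mid t$ and $2w<t\le k-3w$. Put
$$\bar x=\frac1w\sum_{s=t-2w}^{t+2w}x_s.$$
Fewer than $w/2$ terms of this sum exceed $2\bar x$.

Cover $(t-w,t+2w]$ by six subintervals of $\lceil w/2\rceil$ indices each. Each subinterval lies in at least $w/2$ of the windows that appear in the sum, and hence in one with $x_s\le2\bar x$. This has two consequences.

First, such a window has trace at most $2\bar x+2A$. Part 3 of Lemma 1 therefore gives
$$\sum_{t<i\le t+w}c_i^2\lesssim1+\bar x.\tag{13}$$

Second, by (a), at most 30 indices in $(t-w,t+2w]$ have $c_i>2\kappa\bar x$. Call these indices exceptional.

Fix $i\in(t,t+w]$. There are $w-1$ choices of $s$ with $s<i<s+w$. Fewer than $w/2$ of them have $x_s>2\bar x$, and at most 30 have $s$ or $s+w$ exceptional. Since $w\ge64$, some choice has neither property, and (b) gives $c_i^2\lesssim\bar x$. Use this bound for the exceptional indices, and $c_i\le2\kappa\bar x$ for the others. Then
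$$\sum_{t<i\le t+w}c_i^2\lesssim\bar x+w\bar x^2.\tag{14}$$

Since $\min\{1,w\bar x^2\}\le\sqrt w\,\bar x$, the bounds (13) and (14) together show that this sum is $\lesssim\sqrt w\,\bar x$.

Each $x_s$ contributes to at most five segments, and at most $6w$ indices lie in none of the segments considered. Hence
$$\Gamma\lesssim w^{-1/2}\sum_sx_s+w.$$
With (11), this proves the lemma up to an additive term that is independent of $k$ and $D$. To remove that term, apply the inequality to a direct sum of $r$ copies of $D$, divide by $r$, and let $r\to\infty$.

## APPENDIX D
## PROOF OF THEOREM 2

Achievability follows from Proposition 1 as $L\to\infty$. We prove the upper bounds.

### 1) Case of $a^2AP>1$

Take $\mu=\mu_w$ from (10), and write $\ell=\ell_\mu$ and $\varphi=\varphi_\mu$. Water-filling gives $F_w=\mu P/2+\varphi(A)-\ell(1)/w$. By (3), it suffices to show that
$$w\sum_j\ell(\lambda_j)\ge k\ell(1).\tag{15}$$

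Suppose first that $a\ge1$ and $a^2P\ge9/2$. Then $x=a^2/\mu\ge a^2P+a^2/A\ge5$. The function $\varphi$ is convex on $[0,2\mu]$ and concave thereafter. Its tangent at $a^2$ therefore lies above it on $[0,\infty)$, provided that the tangent is nonnegative at $0$. The value of the tangent at $0$ is $\frac12(\log x-2+2/x)$, which is positive for $x\ge5$. Hence $\ell(\lambda)\ge\ell(1)+\ell'(1)(\lambda-1)$. Lemma 2 with $M=0$ now gives (15) for every $w$.

In general, $d_1=(a^2-\mu_0)/2$ is positive. Since $\mu\le\mu_0$, we have $\ell'\ge m_1:=d_1/(2A^2)$ on $[0,1+d_1]$. Put $\epsilon=m_1d_1/(4A)$, so that $\epsilon\le m_1/2$. Let $\theta$ equal $1$ on $[0,1]$, equal $0$ on $[1+d_1,A]$, and be linear in between. Define
$$h(0)=0,\qquad h'=(\ell'-\epsilon)\theta.$$
Then $h$ is nondecreasing. Since $\mu_1\le\mu\le\mu_0$, both $h'$ and its Lipschitz constant are bounded independently of $w$.

The function $\ell(\lambda)-\epsilon\lambda-h(\lambda)$ vanishes on $[0,1]$. On $[1,1+d_1]$ it increases to at least $m_1d_1/4=\epsilon A$, and thereafter its slope is at least $-\epsilon$. It is therefore nonnegative on $[0,A]$. For $w\ge64$, Lemmas 2 and 3 give
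$$w\sum_j\ell(\lambda_j)\ge\epsilon w\operatorname{Tr}\Lambda+w\sum_jh(\lambda_j)\ge k\ell(1)+\big(\epsilon(c\sqrt w-1)-\beta\big)\Gamma,$$
where $\beta$ depends only on $a$ and $P$. Thus (15) holds for all sufficiently large $w$.

### 2) Case of $a^2AP<1$

Now take $1/\mu=1/\mu_0+P/w$, so that $\tilde F_w=\mu P/2+\frac w{w+1}\varphi(A)$. By (3), it suffices to show that
$$(w+1)\sum_j\ell(\lambda_j)\ge k\varphi(A).\tag{16}$$

Since $\mu_0>a^2$, we can fix $\tau\in(A-\mu_0,1)$. For large $w$ we have $A-\mu\le\tau$, and hence $\ell(\lambda)=\varphi(A)$ for $\lambda\ge\tau$. Call an index $s$ *good* if $1+(a^2-1)c_s^2\ge\tau$, and *bad* otherwise. A bad index has $c_s^2>1-\tau$.

Form clusters as follows. Starting at index 1, take consecutive indices up to and including the first good one. Skip the next $w$ indices, and repeat. The last cluster may end at $k$ without a good index. Distinct clusters are orthogonal for both $q$ and $|Ev|^2$, so their Ritz values can be pooled in (2).

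Consider a cluster with $r$ bad indices and one good index. Its largest Ritz value is at least $\tau$. In the basis $\{c_ie_i\}$, the Gram determinant of $q$ is at most $1$ by Hadamard's inequality. The Gram determinant of $|Ev|^2$ is at least $\tau\big(a^2(1-\tau)\big)^r$. To see this, orthogonalize from the last column to the first, and note that $c_iEe_i$ has the entry $ac_i$ in a position where all later columns vanish.

The largest Ritz value is at most $A$. If $r\ge1$, the other $r$ Ritz values therefore have product at least $\eta^r$, where $\eta=\tau a^2(1-\tau)/A$. By the arithmetic–geometric mean inequality, their sum is at least $r\eta$.

By (5), the cluster contributes at least $\varphi(A)+r\epsilon_0\eta$ to (2). Together with the skipped indices, it accounts for at most $w+1+r$ indices. A final cluster of $r$ bad indices contributes at least $r\epsilon_0\eta$, by part 3 of Lemma 1. Since $\varphi(A)$ is bounded independently of $w$, we have $(w+1)\epsilon_0\eta\ge\varphi(A)$ for large $w$, and (16) follows.

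If $a\ge1$ and $a^2AP\le1/2$, then $\mu\ge a^2$ for every $w$. We may then take $\tau=1$. There are no bad indices, so (16) holds for every $w$.

## APPENDIX E
## PROOF OF THEOREM 3

The lower bound follows from $D=0$ and from $R_w(P)\ge F_w$ for large $P$.

For the upper bound, put $K=I+aD$ and $\rho=\max\{1,a^2A^{w-1}\}$. By Lemma 1, the $g_j$ are the eigenvalues of $|Kv|^2$ relative to $q$. Call the eigenvalues of this pair on a subspace its *Ritz gains*.

We claim that the Ritz gains of any $nw$ consecutive coordinates have product at most
$$e\,(1+n)^w\rho^n.\tag{17}$$

Let the coordinates be $(t_0,t_n]$, where $t_j=t_0+jw$, and put $\mathcal V_j=\mathbb R^{(t_0,t_j]}$. For $v\in\mathcal V_j$, write $Kv=x+z$, where $x\in\mathcal V_j$ and $z$ is supported on $(t_j,t_j+w]$. The map $v\mapsto x$ is unit triangular. Hence $z=B_jx$ for a matrix $B_j$ of rank at most $w$. Let $j^*$ be the largest $j\in[0,n]$ with $\|B_j\|^2\le n$, where $B_0=0$.

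In the coordinate basis of $\mathcal V_{j^*}$, the Gram determinant of $|Kv|^2$ is $\det(I+B_{j^*}^TB_{j^*})\le(1+n)^w$. That of $q$ is at least $1$.

For each $j>j^*$, choose $v_j\in\mathcal V_j$ with $|z|=1$ and $|x|^2\le1/n$, and append these vectors to the basis in order. Appending $v_j$ multiplies the first determinant by at most $1+1/n$. It multiplies the second by at least $a^{-2}$. Indeed, $Dv_j$ equals $z/a$ on $(t_j,t_j+w]$, where $Du$ vanishes for every $u\in\mathcal V_{j-1}$.

With $r=n-j^*$, we obtain a subspace of codimension $r(w-1)$ in $\mathcal V_n$ whose Ritz gains have product at most $e(1+n)^wa^{2r}$. By interlacing, the same bound holds for the product of the equally many smallest Ritz gains of $\mathcal V_n$. The other $r(w-1)$ are at most $A$. This proves (17).

Next, take $\mu=1/P$ in (3), with $P>1$. Since $\log x+1/x\le\log(x+3)$ for $x\ge1$, and $1<\log3$, the rate is at most
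$$\tfrac12\log P+\frac1{2k}\sum_j\log(g_j+\delta),\qquad\delta=3/P.$$
By taking direct sums, we may assume that $(n+1)w$ divides $k$. Choose intervals of $nw$ coordinates separated by gaps of $w$. They are orthogonal for both forms. On each interval, adding $\delta$ to every Ritz gain increases the product by at most $(A+\delta)^{nw}-A^{nw}$. Interlacing and (17) now give
$$R_w(P)-\tfrac12\log P\le\frac{\log\big[\big(e(1+n)^w\rho^n+(A+\delta)^{nw}-A^{nw}\big)(A+\delta)^w\big]}{2(n+1)w}.$$
Let $P\to\infty$, and then let $n\to\infty$.

## APPENDIX F
## PROOF OF THEOREM 4

Put $\delta_w=\pi^{-1}\sqrt{2\log w/w}$ and $u=1-f/a$. Thus $u$ ranges over the real polynomials of degree at most $w$ with $u(0)=1$. On the unit circle, the channel gain equals $A-\lambda$, where
$$\lambda=\frac{|a-f|^2}{1+|f|^2},\qquad\chi(a|u|)\le\lambda\le a^2|u|^2.$$

### 1) Converse

We use three facts from [14, Secs. 3.3, 4.3 and 5.3]. Let $\mathcal K$ be a compact subset of the unit circle with $m(\mathcal K)>0$. Let $\omega$ be its equilibrium measure and $\operatorname{cap}\mathcal K$ its logarithmic capacity.

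- For every $\zeta\in\mathbb C$, $\int\log|z-\zeta|\,d\omega(z)\ge\log\operatorname{cap}\mathcal K$.
- $\operatorname{cap}\mathcal K\ge\sin(\pi m(\mathcal K)/2)$.
- $\omega\ge m$ on subsets of $\mathcal K$. This holds because $\omega$ is harmonic measure at infinity, and harmonic measure is monotone in the domain.

As in (3), the rate is at most $C-\int\ell_{\mu_0}(\lambda)\,dm$. We may assume that the integral is at most $\Delta\delta_w$, since otherwise there is nothing to prove. Put $\xi=w^{-1/4}\log w$. By (5),
$$m\{|u|>\xi\}=O(\delta_w/\xi^2)=o(1).$$
Let $\mathcal K=\{|u|\le\log w\}$ and $\delta=1-m(\mathcal K)$, so that $\delta=o(1)$. The polynomial $z^wu(1/z)$ is monic of degree $w$, and its modulus on the circle is $|u|$. The three facts therefore give
$$w\log\cos\frac{\pi\delta}2\le\int\log|u|\,d\omega\le(1-o(1))\log\xi+\log\log w=-\Big(\frac14-o(1)\Big)\log w.$$
Hence $\delta\ge(1-o(1))\delta_w$. Outside $\mathcal K$, we have $\ell_{\mu_0}(\lambda)\ge\ell_{\mu_0}(\chi(a\log w))=\Delta-o(1)$. This proves the converse.

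### 2) Achievability

Let $r=\cos(\pi\delta_w/2)$, and let $T_w$ be the Chebyshev polynomial of degree $w$. The formula
$$u(e^{i\theta})=2r^we^{iw\theta/2}\,T_w\big(\cos(\theta/2)/r\big)$$
defines a real polynomial of degree $w$ with $u(0)=1$. For large $w$, we have $w^{-1}\le r^w\le w^{-1/4}$.

On $\pi\delta_w\le|\theta|\le\pi$, we have $|u|\le2w^{-1/4}$. Hence $\lambda=O(w^{-1/2})=o(\delta_w)$ there.

Fix $\eta\in(0,1)$. On $|\theta|\le(1-\eta)\pi\delta_w$, the argument of $T_w$ exceeds $1$ by at least a positive multiple of $\delta_w^2$. Hence $|u|\ge w^{-1}\exp(c_\eta w\delta_w)$ for some $c_\eta>0$. This tends to infinity, so the gain tends uniformly to $a^2$ on this arc.

Allocate power $p^*$ to $|\theta|<\pi\delta_w$, and power $p_{\delta_w}$ elsewhere. By (6), the gap to $C$ is at most $(\Delta+O(\eta)+o(1))\delta_w$. Letting $\eta\to0$ completes the proof.

## APPENDIX G
## PROOF OF THEOREM 5

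Put $\sigma=\log\log S/\log S$.

For achievability, fix $\eta\in(0,1)$, and apply Proposition 1 with
$$L^2=\log S,\qquad n=\min\{w,\lfloor(1-\eta)/\sigma\rfloor\}.$$
Since $L^{2n}\le S^{1-\eta}$, the power condition holds for large $S$. The gap is at most $\Delta/n+O(n^{-2})+O(1/\log S)$, and the last term is $o(\sigma)$. Now let $\eta\to0$.

For the converse, Theorem 1 supplies the term $\Delta/w$. It remains to show that every feasible strictly lower triangular $D$ satisfies
$$\frac1k\sum_j\ell_{\mu_0}(\lambda_j)\ge(1-o(1))\Delta\sigma,\tag{18}$$
uniformly in $k$ and $D$. We may assume that the left-hand side is at most $\Delta\sigma$.

The singular values $s_j$ of $E$ satisfy
$$\prod_js_j=a^k,\qquad\sum_js_j^2=ka^2+\operatorname{Tr}(DD^T)\le k(a^2+S).$$
Put $M=\log\log S$ and $\xi^2=M^2/\log S$. By Lemma 1 and (5), the fraction of the $s_j$ that exceed $\xi$ is $O(\sigma/\xi^2)=o(1)$. Let $\delta$ be the fraction that exceed $M$. By concavity of the logarithm,
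$$\frac1k\sum_{s_j>M}\log s_j^2\le\delta\log\frac{a^2+S}\delta\le\delta\log(a^2+S)+1.$$
Taking logarithms in the product identity, we obtain
$$2\log a\le(1-o(1))\log\xi^2+2\log M+\delta\log(a^2+S)+1.$$
Since $\log\xi^2=-(1-o(1))\log\log S$, it follows that $\delta\ge(1-o(1))\sigma$. Each $s_j>M$ contributes at least $\ell_{\mu_0}(\chi(M))=\Delta-o(1)$ to the sum in (18). This proves (18), and (3) completes the proof.
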